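# The Curvature of Exact, Feasible Discriminators with Quadratic Transport Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

WGAN-QC solves the Kantorovich dual problem on each batch and regresses a discriminator on the solution. The dual constraints are enforced only at the samples, while the regularizer is derived by extending them between the samples. We determine how much curvature a global extension requires. Let $\Lambda^*$ be the least curvature, measured at the samples in the latent variable, of a function that is exact on $n$ real and $n$ synthetic samples and feasible at every latent point. Assume fixed dimensions, a smooth generator, a smooth positive latent density, finite second moments and a unique population transport plan. We prove that $\mathbb P(\Lambda^*\le sn)\to e^{-A/s}$ for an explicit $A\ge0$. At equilibrium, $A$ is positive for every nonconstant generator, although the population potential is constant. For the identity generator at equilibrium, with the cost scaling of WGAN-QC, $A=1$. With sub-Gaussian tails and $A>0$, a large curvature budget $\Lambda$ leaves a fraction at least $(1-o(1))A/(2\Lambda\log\Lambda)$ of the matched pairs uncertified. A one-dimensional example matches this up to a logarithmic factor. For a standard Gaussian generator we obtain the exact law for every batch size, dimension and real batch.

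## 1. Introduction

Wasserstein GANs [1] train a generator against an approximate Kantorovich potential. Two-step methods [8, 9] obtain the values of this potential on a batch by linear programming, and then fit a network to them. Liu, Gu and Samaras [9] developed this approach for the quadratic cost. Their Theorem 1 shows that a discriminator with zero loss returns the exact Wasserstein distance between the batches.

Exactness on the batch does not make the discriminator a Kantorovich potential. For a metric cost the difference is harmless, because a 1-Lipschitz function on the batch has a 1-Lipschitz extension. For the quadratic cost, [9] observes that each synthetic sample minimizes the potential plus the cost to its partner *over the batch* (their Eq. (7)). The Optimal Transport Regularizer (OTR) comes from differentiating this relation in a *continuous* variable (their Eq. (8)). It is therefore natural to strengthen their theorem by asking for a smooth discriminator for which the relation holds everywhere.

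Smooth interpolation of a given matching is well understood. Taylor et al. [14] characterized the data that a smooth convex function can interpolate, and Azagra et al. [2] gave explicit extensions. Hallin et al. [7] built Lipschitz cyclically monotone interpolants of optimal matchings, whose consistency is studied in [5, 7]. Paty et al. [11] instead fix the smoothness and give up exactness. Gallouët et al. [6] study the related problem of extending Wasserstein geodesics. To our knowledge, these works determine neither the order nor the law of the best smoothness constant for random samples. On the line, this constant is a maximum of ratios of spacings. In higher dimensions it is a maximum over exponentially many dependent cycles. Our question also differs from the sampling bias discussed in [13], since we ask only for exactness on the batch at hand.

In this paper we find this law, allowing nonlinear generators with low-dimensional latent spaces. The main tool is the sliding-paraboloid form of the Alexandrov–Bakelman–Pucci argument [4, 12]. We apply it to the optimal matching cost as a function of the entire batch, where it yields an identity. Mordant [10] uses a different exact change of variables for assignment problems with independent costs.

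Our contributions are the following.

- We characterize the least curvature $\Lambda^*$ over all feasible extensions of all optimal dual solutions (Lemma 1).
- Under smoothness, moment and uniqueness assumptions, in fixed dimension, we prove $\mathbb P(\Lambda^*\le sn)\to e^{-A/s}$ and compute $A$ (Theorem 1).
- If moreover the tails are sub-Gaussian and $A>0$, we show that bounded curvature fails on a positive fraction of a large batch (Theorem 2).
- For a standard Gaussian generator, we give a formula and two-sided bounds for every $n$ and every dimension (Theorem 3).
- For two independent $n$-samples from the same density on $\mathbb R^d$ satisfying our smoothness and moment assumption, the Wasserstein geodesic between them extends for a time asymptotically distributed as $\mathrm{Exp}(1)/(nd)$ (Corollary 1).

These results do not contradict Theorem 1 of [9], which imposes nothing away from the batch. They show how far it can be strengthened.

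## 2. Optimal Transport on a Batch

Let $G:\mathbb R^k\to\mathbb R^d$ be a $C^2$ generator. The latent samples $z_1,\dots,z_n$ have density $\rho$, the real samples $y_1,\dots,y_n$ have law $\mu$, and all are independent. The synthetic samples are $x_j=G(z_j)$. We write the quadratic cost as

$$\ell(z,y)=\tfrac K2\|G(z)-y\|^2,\qquad K>0.$$

WGAN-QC takes $K=1/d$. Derivatives of $\ell$ are always in $z$. For $\mathbf z=(z_1,\dots,z_n)\in\mathbb R^{nk}$ and a permutation $\sigma$, put

$$F_\sigma(\mathbf z)=\sum_j\ell(z_j,y_{\sigma(j)}),\qquad F=\min_\sigma F_\sigma .$$

A minimizing $\sigma$ is an *optimal matching*. The first step of WGAN-QC solves the dual problem.

**Problem 1.** *Maximize $\frac1n\sum_i\phi_i-\frac1n\sum_j\psi_j$ subject to $\phi_i-\psi_j\le\ell(z_j,y_i)$ for all $i,j$.*

Its value is $F(\mathbf z)/n$. A feasible $(\phi,\psi)$ and a permutation $\sigma$ are both optimal exactly when all constraints with $i=\sigma(j)$ are tight.

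## 3. Exact and Feasible Discriminators

### 3.1. Extending the Kantorovich Potential

A discriminator $D$ acts on the latent space through $f=D\circ G$. We allow $f$ to be any function on $\mathbb R^k$, so our lower bounds apply to every architecture. When $G$ is the identity, $f=D$.

**Definition 1.** *The function $f$ certifies the pair $(z_j,y_i)$ with curvature $\Lambda>0$ if, for some vector $g_j$ and all $z\in\mathbb R^k$,*

$$f(z)+\ell(z,y_i)\ \ge\ f(z_j)+\ell(z_j,y_i),\tag{1}$$

$$f(z)\ \le\ f(z_j)+\langle g_j,z-z_j\rangle+\tfrac\Lambda2\|z-z_j\|^2 .\tag{2}$$

Condition (1) is Eq. (7) of [9] with the minimum taken over all latent points. Suppose it holds for every pair of a permutation $\sigma$. Then $\psi_j=f(z_j)$ and $\phi_i=\min_z\{f(z)+\ell(z,y_i)\}$ solve Problem 1, and $\sigma$ is optimal. Conversely, (1) holds along an optimal matching whenever $f$ fits a solution of Problem 1 and $\phi_i-f(z)\le\ell(z,y_i)$ for all $i$ and $z$.

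Condition (2) bounds, on one side, the error of the linear model of $f$ at a sample. It holds if $\nabla f$ is $\Lambda$-Lipschitz, and it also makes sense for piecewise linear networks. Together, (1) and (2) force $\nabla f(z_j)=-\nabla\ell(z_j,y_i)$. For $G=\mathrm{id}$, this is the equation behind the OTR.

Let $N(\Lambda)$ be the least number of pairs left uncertified with curvature $\Lambda$, over all $f$ and all optimal matchings. Define

$$\Lambda^*=\inf\{\Lambda>0:\ N(\Lambda)=0\}.$$

If the first two derivatives of $G$ are bounded, the chain rule turns a lower bound on $\Lambda^*$ into one of the same order on $\sup\|\nabla D\|+\mathrm{Lip}(\nabla D)$, for every $D$ that certifies all pairs.

### 3.2. The Smoothest Extension

The optimization over $f$ and over the dual solution can be carried out exactly. All proofs are in the supplementary material.

**Lemma 1.** *Let $\sigma$ be an optimal matching and $\Lambda>0$. Then $N(\Lambda)=0$ if and only if*

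$$F(\mathbf z')\ge F(\mathbf z)+\langle\nabla F_\sigma(\mathbf z),\mathbf z'-\mathbf z\rangle-\tfrac\Lambda2\|\mathbf z'-\mathbf z\|^2\quad\text{for all }\mathbf z'.\tag{3}$$

*If (3) holds and $\|\nabla^2\ell(\cdot,y_i)\|\le\Lambda$ for all $i$, the certifying function can be chosen with $\Lambda$-Lipschitz gradient.*

In particular, for $\Lambda>0$ the events $\{N(\Lambda)=0\}$ and $\{\Lambda^*\le\Lambda\}$ coincide.

### 3.3. The Identity Generator

For $G=\mathrm{id}$, Lemma 1 reduces to the convex interpolation criterion of [14], in the following form.

**Lemma 2.** *Let $G=\mathrm{id}$, $\Lambda>0$ and $L=1+\Lambda/K$. The following are equivalent.*

*(a) $\Lambda^*\le\Lambda$.*

*(b) Some $\sigma$ is an optimal matching of the points $x_j-y_{\sigma(j)}/L$ to the real batch.*

*(c) For some $\sigma$ there is a convex $u$ with $L$-Lipschitz gradient and $\nabla u(x_j)=y_{\sigma(j)}$ for all $j$.*

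Note that $\Lambda^*$ uses the best solution of Problem 1. A basic solution has at least $2n-1$ tight constraints. If $n\ge2$ and the real samples are distinct, some $x_j$ is then tight with two of them. A feasible extension has two different subgradients there, so it violates (2) for every $\Lambda$.

## 4. Curvature Analysis

We fix $k,d,K,G,\rho,\mu$ and make three assumptions.

**Assumption 1.** *We have $\rho=e^{-V}$ with $\nabla V$ Lipschitz on $\mathbb R^k$, and $\rho,\mu$ have finite second moments.*

**Assumption 2.** *Either $G$ is affine, or $G,\nabla G,\nabla^2G$ and the support of $\mu$ are bounded.*

**Assumption 3.** *The optimal coupling $\pi$ of $\rho$ and $\mu$ for the cost $\ell$ is unique.*

Assumption 1 allows Gaussian latent noise. Assumption 2 gives a constant $B>0$ such that, on $\mathbb R^k\times\operatorname{supp}\mu$,

$$\|\nabla^2\ell\|\le B,\qquad \|\nabla\ell\|\le B(1+\|z\|+\|y\|).\tag{4}$$

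Assumption 3 holds at *equilibrium*, meaning $G_\#\rho=\mu$, because zero cost forces $y=G(z)$. It also holds for $G=\mathrm{id}$ by Brenier's theorem [3].

Let $\sigma$ be the first optimal matching in a fixed ordering. For $0<t<1/B$, define

$$\Omega_t=\{\mathbf z:\Lambda^*\le1/t\},\qquad \Psi_t(\mathbf z)=\mathbf z+t\nabla F_\sigma(\mathbf z),$$

$$M_t=\prod_j\frac{\rho\big(z_j+t\nabla\ell(z_j,y_{\sigma(j)})\big)}{\rho(z_j)}\,\det\big(I+t\nabla^2\ell(z_j,y_{\sigma(j)})\big).$$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, and fix the real batch in $\operatorname{supp}\mu$. For every Borel set $E\subset\mathbb R^{nk}$,*

$$\mathbb E\big[M_t\,\mathbf 1\{\mathbf z\in\Omega_t,\ \Psi_t(\mathbf z)\in E\}\big]=\rho^{\otimes n}(E).\tag{5}$$

Thus $\Psi_t$ stretches the certifiable batches over the whole space, and the stretching factor $M_t$ measures how rare they are. To first order in $t$, $\log M_t$ is a sum over matched pairs whose population average is $tA$, where

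$$A=\int\big(\Delta\ell(z,y)-\langle\nabla V(z),\nabla\ell(z,y)\rangle\big)\,d\pi(z,y).\tag{6}$$

We call a law *sub-Gaussian* if $e^{\gamma\|\cdot\|^2}$ is integrable for some $\gamma>0$.

**Theorem 1.** *Suppose Assumptions 1–3 hold. For every $\varepsilon>0$ there are $\Lambda_\varepsilon$ and a sequence $\eta_n\to0$ such that, for all $n$ and all $\Lambda\ge\Lambda_\varepsilon$,*

$$(1-\eta_n)\,e^{-(A+\varepsilon)n/\Lambda}\ \le\ \mathbb P(\Lambda^*\le\Lambda)\ \le\ e^{-(A-\varepsilon)n/\Lambda}+\eta_n.\tag{7}$$

*If $\rho$ and $\mu$ are sub-Gaussian, $\eta_n$ decays exponentially. In all cases,*

$$\lim_{n\to\infty}\mathbb P(\Lambda^*\le sn)=e^{-A/s}\qquad\text{for every }s>0 .$$

*Moreover:*

*(i) At equilibrium, $A=K\,\mathbb E\|\nabla G(z)\|_F^2$.*

*(ii) If $G=\mathrm{id}$ and $T$ is the Brenier map from $\rho$ to $\mu$, then $A=K\int\rho\,d(\operatorname{div}T)$. This is positive unless $\mu$ is a Dirac mass.*

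When $A>0$, curvature of order $n$ is therefore both necessary and sufficient. For $G=\mathrm{id}$, $\mu=\rho$ and $K=1/d$, the limit is $e^{-1/s}$ for every admissible density and every dimension. Part (ii) shows that Dirac data, as in the toy experiment of [9], are the only data for which the identity generator avoids linear growth.

One might hope that only a few exceptional pairs are responsible. The next theorem rules this out, even for functions that do not fit a solution of Problem 1.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\rho$ and $\mu$ are sub-Gaussian, and $A>0$. For every $\varepsilon\in(0,1)$ there are $C$ and $\Lambda_0$ such that, for all $n$ and all $\Lambda\ge\Lambda_0$,*

$$\mathbb P\Big(N(\Lambda)\le\frac{(1-\varepsilon)An}{2\Lambda\log\Lambda}\Big)\le C\,e^{-\varepsilon An/(4\Lambda)} .$$

## 5. Examples

**Results for a Gaussian generator.** Image batches are much smaller than the dimension, and Theorem 1 does not address that regime. The following result does.

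**Theorem 3.** *Let $G=\mathrm{id}$ and $\rho=\mathcal N(0,I_d)$. Fix any $y_1,\dots,y_n\in\mathbb R^d$ with mean $\bar y$, and set*

$$h(\mathbf x)=\max_\sigma\sum_j\langle x_j,y_{\sigma(j)}-\bar y\rangle,\qquad H=\mathbb Eh,\qquad Q=\sum_i\|y_i-\bar y\|^2.$$

*For every $\Lambda>0$, with $L=1+\Lambda/K$,*

$$e^{-H/L-Q/(2L^2)}\ \le\ \mathbb P(\Lambda^*\le\Lambda)=\mathbb E\,e^{-h/L-Q/(2L^2)}\ \le\ e^{-H/L}.\tag{8}$$

*If the real samples are at mutual distance at least $b$, then*

$$H\ge\frac b{\sqrt2}\sum_{r=1}^ne_r=(1+o(1))\,b\,n\sqrt{\log n},$$

*where $e_r$ is the expected maximum of $r$ independent standard normal variables.*

When $H>0$, the two bounds in (8) differ by at most $Q/(3H^2)$, because $s^2e^{-s}/2<1/3$ for $s\ge0$. If the real batch has diameter $O(b)$, this difference is $O(1/(n\log n))$ in every dimension. If $b$ is of order $\sqrt d$, the ratio $\Lambda^*/K$ is typically at least of order $n\sqrt{d\log n}$.

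**Results on the line.** Theorem 2 cannot be improved in general by more than a logarithmic factor.

**Proposition 1.** *Let $k=d=1$, $G=\mathrm{id}$ and $\rho=\mu=\mathcal N(0,1)$, so that $A=K$. For every $\Lambda>0$,*

$$\limsup_{n\to\infty}\frac{\mathbb EN(\Lambda)}n\le\frac K{\Lambda+K}<\frac A\Lambda .$$

**Results on interpolation and geodesics.** Take two independent $n$-samples from one density on $\mathbb R^d$ that satisfies Assumption 1, and match them optimally. Let $L_n$ be the least Lipschitz constant of a gradient of a convex function that sends each $x_j$ to $y_{\sigma(j)}$. Let $r_n$ be the supremum of the $r\ge0$ for which the empirical measures of the points $y_{\sigma(j)}+s(x_j-y_{\sigma(j)})$, for $0\le s\le1+r$, form a minimizing $W_2$ geodesic.

**Corollary 1.** *As $n\to\infty$, both $nd/L_n$ and $nd\,r_n$ converge in law to a standard exponential variable.*

## 6. Conclusions and Future Work

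The batch solution used by WGAN-QC can be chosen and extended to a smooth feasible potential. Under Assumptions 1–3 with $A>0$, the least curvature of such an extension is asymptotically distributed as $nA/\mathrm{Exp}(1)$. This includes nonconstant generators that already reproduce the data. Larger batches thus make the extension rougher.

We make no claim about image quality or the convergence of training. Two questions remain open: whether the logarithm in Theorem 2 can be removed, and whether Theorem 3 extends to nonlinear generators.

## Supplementary Material

### A. Proof of Lemma 1

**Necessity.** Suppose $f$ certifies every pair of some optimal matching, and let $\phi_i=\min_z\{f(z)+\ell(z,y_i)\}$. Summing the constraints along any permutation gives

$$F(\mathbf z')\ge\sum_i\phi_i-\sum_jf(z'_j),$$

with equality at $\mathbf z'=\mathbf z$. By (2), with $\mathbf g=(g_j)_j$,

$$F(\mathbf z')\ge F(\mathbf z)-\langle\mathbf g,\mathbf z'-\mathbf z\rangle-\tfrac\Lambda2\|\mathbf z'-\mathbf z\|^2 .$$

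The differentiable function $F_\sigma\ge F$ lies above the right side and touches it at $\mathbf z$. Hence $-\mathbf g=\nabla F_\sigma(\mathbf z)$, which gives (3).

**Sufficiency.** Put $t=1/\Lambda$ and $\mathbf w=\mathbf z+t\nabla F_\sigma(\mathbf z)$. Completing the square shows that (3) holds exactly when

$$\mathbf z\ \text{ minimizes }\ F+\tfrac1{2t}\|\cdot-\mathbf w\|^2.\tag{9}$$

In that case $(\sigma,\mathbf z)$ jointly minimizes $F_{\sigma'}(\mathbf z')+\|\mathbf z'-\mathbf w\|^2/(2t)$. Define

$$m_{ji}=\min_z\big\{\ell(z,y_i)+\tfrac1{2t}\|z-w_j\|^2\big\}.$$

Joint minimality means that $\sigma$ is an optimal assignment for the matrix $m$ and that $z_j$ attains $m_{j\sigma(j)}$. Linear programming duality gives $\phi,\psi$ with $\phi_i-\psi_j\le m_{ji}$ and equality for $i=\sigma(j)$. Set

$$f(z)=\min_j\big\{\psi_j+\tfrac1{2t}\|z-w_j\|^2\big\}.\tag{10}$$

Then $f(z)+\ell(z,y_i)\ge\min_j(\psi_j+m_{ji})\ge\phi_i$ for all $z$ and $i$. The $j$th term of (10) gives

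$$f(z_j)+\ell(z_j,y_{\sigma(j)})\le\psi_j+m_{j\sigma(j)}=\phi_{\sigma(j)}.$$

So equality holds, which proves (1). It also shows that the $j$th paraboloid touches $f$ from above at $z_j$, which proves (2).

**Smoothing.** We use a convex envelope, as in [2]. Let $q=\Lambda\|\cdot\|^2/2$ and let $g$ be the convex envelope of $f+q$. Each function $\phi_i-\ell(\cdot,y_i)+q$ is convex and lies below $f+q$. Hence

$$\phi_i-\ell(\cdot,y_i)\le g-q\le f,$$

so $g-q$ also certifies every pair.

The symmetric second differences of $f+q$ with step $v$ are at most $2\Lambda\|v\|^2$. Translating all points of a convex combination by $\pm v$ shows that $g$ inherits this bound. Since $g$ is convex, the second differences of $g-q$ lie in $[-\Lambda\|v\|^2,\Lambda\|v\|^2]$. Its gradient is therefore $\Lambda$-Lipschitz. ∎

### B. Proof of Lemma 2

Let $\mathcal V$ be the set of vectors $(y_{\sigma(j)}-\bar y)_j\in\mathbb R^{nd}$, as $\sigma$ varies. They all have the same norm. Put

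$$h=\max_{\mathbf v\in\mathcal V}\langle\cdot,\mathbf v\rangle,\qquad \mathcal C_{\mathbf v}=\{\mathbf x:h(\mathbf x)=\langle\mathbf x,\mathbf v\rangle\}.$$

If $\mathbf v$ corresponds to $\sigma$, then $F_\sigma-F=K(h-\langle\cdot,\mathbf v\rangle)$ and $\nabla^2F_\sigma=KI$. By Lemma 1, (a) holds exactly when some $\mathbf v\in\mathcal V$ satisfies

$$h(\mathbf x')\le\langle\mathbf x',\mathbf v\rangle+\tfrac L2\|\mathbf x'-\mathbf x\|^2\quad\text{for all }\mathbf x'.\tag{11}$$

Taking $\mathbf x'=\mathbf x$ shows that (11) already implies $\mathbf x\in\mathcal C_{\mathbf v}$.

For each $\mathbf v'\in\mathcal V$, maximize $\langle\mathbf x',\mathbf v'-\mathbf v\rangle-\frac L2\|\mathbf x'-\mathbf x\|^2$ over $\mathbf x'$. This turns (11) into

$$\langle\mathbf x,\mathbf v'-\mathbf v\rangle+\tfrac1{2L}\|\mathbf v'-\mathbf v\|^2\le0\quad\text{for all }\mathbf v'\in\mathcal V.$$

Because $\|\mathbf v'\|=\|\mathbf v\|$, the left side equals $\langle\mathbf x-\mathbf v/L,\mathbf v'-\mathbf v\rangle$. Therefore

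$$\{\mathbf x:\Lambda^*\le\Lambda\}=\bigcup_{\mathbf v\in\mathcal V}(\mathcal C_{\mathbf v}+\mathbf v/L),\qquad \mathcal C_{\mathbf v}+\mathbf v/L\subset\mathcal C_{\mathbf v}.\tag{12}$$

A common translation of all points does not change optimal matchings, so (a) and (b) are equivalent.

If (c) holds, then $K(u-\|\cdot\|^2/2)$ certifies every pair with curvature $K(L-1)=\Lambda$, which gives (a).

Conversely, assume (a). Take $f$ from (10) and let $u$ be the convex envelope of $f/K+\|\cdot\|^2/2$. By (1), the latter function has an affine minorant of slope $y_{\sigma(j)}$ that touches it at $x_j$, and hence so does $u$. As in Section A, the second differences of $u$ lie in $[0,L\|v\|^2]$. This gives (c). ∎

### C. Proof of Lemma 3

By (3), $\Omega_t$ is a finite union of closed sets. Fix $\mathbf w\in\mathbb R^{nk}$. Since $F$ is continuous and nonnegative, $F+\|\cdot-\mathbf w\|^2/(2t)$ has a minimizer $\mathbf z$. This point also minimizes $F_\sigma+\|\cdot-\mathbf w\|^2/(2t)$ for its optimal matching $\sigma$. Hence $\mathbf w=\Psi_t(\mathbf z)$, and $\mathbf z\in\Omega_t$ by (9). Conversely, (9) shows that every preimage of $\mathbf w$ in $\Omega_t$ is such a minimizer.

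Each minimizer is a subgradient at $\mathbf w$ of the finite convex function

$$\mathbf w\mapsto\max_{\mathbf z}\big\{\langle\mathbf z,\mathbf w\rangle-\tfrac12\|\mathbf z\|^2-tF(\mathbf z)\big\}.$$

Convex functions are differentiable almost everywhere. So almost every $\mathbf w$ has exactly one preimage in $\Omega_t$.

Partition $\Omega_t$ according to the chosen $\sigma$. On each part, $\Psi_t$ agrees with $\mathrm{id}+t\nabla F_\sigma$. Since $tB<1$, this map is a $C^1$ diffeomorphism with positive Jacobian. The images of the parts partition $\mathbb R^{nk}$ up to a null set. Changing variables on each part and summing gives (5). ∎

### D. Proof of Theorem 1

Let $a(z,y)$ be the integrand in (6). It is continuous and has at most quadratic growth. Write $\hat\rho_{\mathbf z}$ and $\hat\mu$ for the empirical measures.

**Step 1: stability.** We claim that there is $r\in(0,1]$, independent of $n$, such that

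$$W_2(\hat\rho_{\mathbf z},\rho)\le2r\quad\text{and}\quad W_2(\hat\mu,\mu)\le r\tag{13}$$

imply $|\frac1n\sum_ja(z_j,y_{\sigma(j)})-A|\le\varepsilon/2$.

Otherwise, take counterexamples with $r\to0$. We use the stability theorem [15, Theorem 5.20]: for a continuous nonnegative cost, optimal plans with weakly convergent marginals and bounded total costs have a subsequence converging weakly to an optimal plan. By Assumption 3 the limit is $\pi$. The second moments converge as well, so the integrals of $a$ converge to $A$. This is a contradiction.

**Step 2: the stretching factor.** Since $\nabla V$ is Lipschitz,

$$|V(z+tp)-V(z)-t\langle\nabla V(z),p\rangle|\le Ct^2\|p\|^2.$$

For $t\le1/(2B)$ we also have $|\log\det(I+t\nabla^2\ell)-t\Delta\ell|\le kB^2t^2$. Together with (4), these give

$$\Big|\log M_t-t\sum_ja(z_j,y_{\sigma(j)})\Big|\le C't^2\sum_j\big(1+\|z_j\|^2+\|y_j\|^2\big).$$

Under (13), the last sum is at most a constant times $n$. Hence there is $t_\varepsilon>0$, independent of $n$, such that (13) implies

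$$|\log M_t-ntA|\le\varepsilon nt\qquad\text{for all }t\le t_\varepsilon.\tag{14}$$

**Step 3: the upper bound.** Put $t=1/\Lambda$ and

$$\eta_n=\mathbb P\big(W_2(\hat\rho_{\mathbf z},\rho)>r\big)+\mathbb P\big(W_2(\hat\mu,\mu)>r\big).$$

Apply (5) with $E=\mathbb R^{nk}$ and average over the real batch. By (14),

$$1=\mathbb E[M_t\mathbf 1_{\Omega_t}]\ge e^{(A-\varepsilon)nt}\big(\mathbb P(\Omega_t)-\eta_n\big).$$

This is the upper bound in (7).

**Step 4: the lower bound.** Fix a real batch with $W_2(\hat\mu,\mu)\le r$, and take $E=\{\mathbf w:W_2(\hat\rho_{\mathbf w},\rho)\le r\}$. If $\mathbf w=\Psi_t(\mathbf z)\in E$, then

$$\|\mathbf w-\mathbf z\|=t\|\nabla F_\sigma(\mathbf z)\|\le t\|\nabla F_\sigma(\mathbf w)\|+tB\|\mathbf w-\mathbf z\|.$$

Since $tB\le1/2$, (4) gives $\|\mathbf w-\mathbf z\|\le C''t\sqrt n$. After decreasing $t_\varepsilon$, this is at most $r\sqrt n$, so (13) holds. Now (5) and (14) give

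$$\rho^{\otimes n}(E)\le e^{(A+\varepsilon)nt}\,\mathbb P(\Omega_t\mid y_1,\dots,y_n).$$

Averaging over such real batches proves the lower bound in (7), with $\Lambda_\varepsilon=1/t_\varepsilon$.

**Step 5: the error term.** The $W_2$ topology is generated by the integrals of bounded continuous functions and of $\|\cdot\|^2$ [15, Theorem 6.9]. Each event in $\eta_n$ therefore forces one of finitely many sample means to deviate from its expectation by a fixed amount. The law of large numbers gives $\eta_n\to0$. In the sub-Gaussian case, Chernoff's bound gives exponential decay.

The limit law follows by setting $\Lambda=sn$ in (7), letting $n\to\infty$, and then letting $\varepsilon\to0$.

**Step 6: the value of $A$.** At equilibrium, $y=G(z)$ holds $\pi$-almost surely. There $\nabla\ell=0$ and $\Delta\ell=K\|\nabla G\|_F^2$, which proves (i).

For $G=\mathrm{id}$,

$$A=K\big(d-\mathbb E\langle\nabla V(x),x\rangle+\mathbb E\langle\nabla V(x),T(x)\rangle\big).$$

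Let $S\in L^2(\rho)$ be the gradient of a convex function on $\mathbb R^d$. Then $\operatorname{div}S$ is a nonnegative measure. Integrating by parts against cutoffs that increase to one gives $\mathbb E\langle\nabla V,S\rangle=\int\rho\,d(\operatorname{div}S)$. Applying this to $S=\mathrm{id}$ and $S=T$ proves the formula in (ii).

Since $\rho>0$, the equality $A=0$ forces $\operatorname{div}T=0$. A convex function with zero Laplacian is affine. So $T$ is constant and $\mu$ is a Dirac mass. ∎

### E. Proof of Theorem 2

Put $\delta=(1-\varepsilon)A/(2\Lambda\log\Lambda)$, which is below $1/2$ for large $\Lambda$. Let $m=n-\lfloor\delta n\rfloor$.

If $N(\Lambda)\le\delta n$, then one function certifies a bijection between some $m$ latent samples and some $m$ real samples. By Section 3.1, this bijection is optimal for those sub-batches, and their own value of $\Lambda^*$ is at most $\Lambda$.

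For fixed index sets, the sub-batches are independent samples of size $m$. Apply (7) with $\varepsilon A/2$ in place of $\varepsilon$. Since $\eta_m$ decays exponentially, for all large $\Lambda$ the event for fixed index sets has probability at most $Ce^{-(1-\varepsilon/2)Am/\Lambda}$.

The number of choices of index sets is

$$\binom n{\lfloor\delta n\rfloor}^2\le e^{2n\delta\log(e/\delta)}.$$

As $\Lambda\to\infty$, we have $2\delta\log(e/\delta)=(1-\varepsilon+o(1))A/\Lambda$. Also $m\ge(1-\delta)n$. The union bound is therefore at most $Ce^{-(\varepsilon/2-o(1))An/\Lambda}$, where the $o(1)$ does not depend on $n$. Taking $\Lambda_0$ large completes the proof. ∎

### F. Proof of Theorem 3

The cones $\mathcal C_{\mathbf v}$ partition $\mathbb R^{nd}$ up to null sets, and $\|\mathbf v\|^2=Q$. Shifting the Gaussian density in each term of (12) gives

$$\mathbb P(\Lambda^*\le\Lambda)=\sum_{\mathbf v\in\mathcal V}\mathbb E\big[\mathbf 1_{\mathcal C_{\mathbf v}}(\mathbf x)\,e^{-\langle\mathbf x,\mathbf v\rangle/L-Q/(2L^2)}\big]=\mathbb E\,e^{-h/L-Q/(2L^2)}.$$

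Jensen's inequality gives the lower bound in (8). The function $h$ is $\sqrt Q$-Lipschitz, so Gaussian concentration gives $\mathbb Ee^{-(h-H)/L}\le e^{Q/(2L^2)}$. This is the upper bound.

To bound $H$, match greedily. Each $x_j$ in turn takes the unused $y_i$ that maximizes $\langle x_j,y_i-\bar y\rangle$. The $r=n-j+1$ unused points are independent of $x_j$. Given these points, the competing variables are centered Gaussians whose pairwise differences have variance at least $b^2$.

By the Sudakov–Fernique inequality, their expected maximum is at least that of $r$ independent $\mathcal N(0,b^2/2)$ variables, which is $be_r/\sqrt2$. Sum over $j$ and use $e_r\sim\sqrt{2\log r}$. ∎

### G. Proof of Proposition 1

Sort both samples, so that the identity is the optimal matching. Put $L=1+\Lambda/K$.

Consider a set of pairs on which all slopes $(y_j-y_i)/(x_j-x_i)$ are at most $L$. Let $T$ be their piecewise linear interpolant, constant beyond the extreme points, and define $f$ by $f'(x)=K(T(x)-x)$. The derivative of $f+\ell(\cdot,y_j)$ is $K(T-y_j)$, and $T$ is nondecreasing, so (1) holds for these pairs. Since $f''\le K(L-1)=\Lambda$, (2) holds too. It remains to find a large such set.

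Represent the order statistics as

$$x_j=\Phi^{-1}(\Gamma_j/\Gamma_{n+1}),\qquad y_j=\Phi^{-1}(\Gamma'_j/\Gamma'_{n+1}).$$

Here $\Phi$ is the normal distribution function, and $\Gamma,\Gamma'$ are independent random walks with standard exponential steps. Fix $\theta\in(1/L,1)$ and $\beta\in(0,1/2)$. Keep the indices $j\in[\beta n,(1-\beta)n]$ that satisfy

$$\theta(\Gamma'_j-\Gamma'_i)\le\Gamma_j-\Gamma_i\quad\text{for all }i<j.\tag{15}$$

Reversing the steps shows that (15) fails with probability at most $\mathbb P(\sup_{r\ge1}(\theta\Gamma'_r-\Gamma_r)>0)$. This is the probability of waiting in a stationary M/M/1 queue of load $\theta$, which equals $\theta$.

Both $\Gamma_j/\Gamma_{n+1}$ and $\Gamma'_j/\Gamma'_{n+1}$ equal $j/n+o(1)$ uniformly in $j$, and $\Gamma_{n+1}/\Gamma'_{n+1}\to1$, almost surely. The divided differences of $\Phi^{-1}$ are continuous and positive on compact subsets of $(0,1)^2$. Hence, uniformly over kept indices $i<j$,

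$$\frac{y_j-y_i}{x_j-x_i}=(1+o(1))\frac{\Gamma'_j-\Gamma'_i}{\Gamma_j-\Gamma_i}\le\frac{1+o(1)}\theta,$$

which is eventually below $L$. Thus $\limsup_n\mathbb EN(\Lambda)/n\le2\beta+\theta$. Let $\beta\to0$ and $\theta\to1/L$. ∎

### H. Proof of Corollary 1

Take $G=\mathrm{id}$. Lemma 2(c) gives $\max(L_n,1)=1+\Lambda^*/K$.

The curve is minimizing up to time $1+r$ exactly when $\sigma$ is optimal between its endpoints. Its final points are

$$(1+r)\Big(x_j-\frac r{1+r}\,y_{\sigma(j)}\Big).$$

Positive dilations preserve optimal matchings, and the optimal matching of the original samples is almost surely unique. So (12) with $L=1+1/r$ gives $r_n=K/\Lambda^*$.

By Theorem 1(i), $A=Kd$, and hence $nKd/\Lambda^*$ converges in law to a standard exponential variable. Both claims follow. ∎
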